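\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\lie}[1]{\mathcal{L}^{#1}_{f}}

\begin{document}

\title{Stable Polyflow Approximations\\ via an Integrating Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jungers and Tabuada showed that a nonlinear differential equation has a hierarchy of asymptotically stable linear approximations, called polyflow approximations, that converge within the radius of convergence of the Taylor series of the solution. We prove this theorem in a few lines and without estimates: after multiplication by an exponential, the approximating trajectories are the partial sums of a single power series. As in the original proof, the limit is the sum of the Taylor series, which is the true solution when, for instance, the vector field is real analytic. The eigenvalues can now be kept at any fixed negative value, whereas the original argument makes them tend to zero.

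A variant of the argument proves, for real analytic vector fields, the conjecture of the same authors on pointwise convergence at all positive times near an asymptotically stable equilibrium.
\end{abstract}

\section{Introduction}

Linear systems are much easier to analyze than nonlinear ones, and many methods in control therefore begin by replacing a nonlinear model with a linear one. Consider the differential equation:
\begin{equation}\label{ode}
\dot x=f(x),
\end{equation}
with $f:\re^n\to\re^n$ of class $C^\infty$, and write $\psi(x_0,t)$ for its solution starting from $x_0$ at $t=0$. The Taylor polynomials of $\psi(x_0,\cdot)$ describe it well for short times, but a nonzero polynomial cannot decay to zero. Jungers and Tabuada \cite[Theorem~3]{JT} proved that decay can be obtained without shrinking the interval of convergence. They constructed asymptotically stable linear systems whose outputs, within the radius of convergence, have the same limit as the Taylor polynomials.

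Our goal is a simpler proof of this theorem. It rests on one observation: if all the eigenvalues of the $N$th linear system are placed at $-a$, then its output $\pi_N$ is such that
\begin{center}
\emph{$e^{at}\pi_N$ is a Taylor polynomial of $e^{at}\psi$.}
\end{center}
Both stability and convergence can be read off from this fact. The only tools are the Leibniz rule and the multiplication of power series. The whole proof is in Section~\ref{sec-main}, and it does not depend on the complements in Section~\ref{sec-disc}.

\subsection{Related work}

The closest work is \cite{JT}, which contains the only earlier proof known to us. That proof expands $\pi_N$ in a power series and shows that the tail of this series is small. To do so it derives a recurrence for the coefficients, proves a growth bound for such recurrences, controls the initial terms by Hadamard's formula, and sums a chain of factorial estimates. We need none of these steps, because the series of $e^{at}\pi_N$ has no tail. The choice of a single repeated eigenvalue is taken from \cite{JT}, where it appears in the proof and in Example~1. Polyflow approximations were later adapted to predictive control in discrete time \cite{WJ}. For recent convergence results on the related Carleman linearization, see \cite{BC}.

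The devices we use are classical. Multiplication by $e^{at}$ is the textbook treatment of a repeated characteristic root, and applying an approximation scheme after such a substitution is the principle of Lawson's integrating factor methods \cite{Lawson}. Matching Taylor coefficients with a function that has a prescribed behavior at infinity is the method of asymptotic approximants of Barlow et al.\ \cite{Barlow}. Our contribution is to notice that the theorem of \cite{JT} reduces to this substitution.

Finally, our complement on large times follows Poincar\'e's idea of mapping a complex neighborhood of the time axis onto a disc \cite{Poincare}. The expansion in powers of $1-e^{-ht}$ that we use there was applied to particular equations in \cite{Nagh} and studied for general functions in \cite{Kowacs}. Another change of complex time is combined with Pad\'e approximation in \cite{Wu}.

\section{Lie derivatives and Taylor series}

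The Lie derivatives of a smooth map $g$ along \eqref{ode} are $\lie{0}g=g$ and $\lie{i+1}g=(\partial \lie{i}g/\partial x)f$. Let $1_{\re^n}$ be the identity map, and let superscripts in parentheses denote time derivatives. The chain rule gives $\psi^{(i)}(x_0,0)=\lie{i}1_{\re^n}(x_0)$.

\begin{defi}[Taylor approximation]
We set:
\[
\tau_N(x_0,t)=\sum_{i=0}^{N}\lie{i}1_{\re^n}(x_0)\frac{t^i}{i!}.
\]
We write $R(x_0)\in[0,\infty]$ for the radius of convergence of the corresponding series, and $\tau_\infty(x_0,t)$ for its sum when $|t|<R(x_0)$.
\end{defi}

It is a standing premise of \cite{JT}, stated in Section~II there and used in the proof of the main theorem, that the Taylor series represents the solution:
\begin{equation}\label{premise}
\tau_\infty(x_0,t)=\psi(x_0,t)\quad\text{for } |t|<R(x_0).
\end{equation}
This holds whenever $f$ is real analytic, and in particular for polynomial $f$. Indeed, $\tau_\infty$ and $\psi$ have the same derivatives at $t=0$, so the analytic function $\dot\tau_\infty-f(\tau_\infty)$ has zero Taylor series there. It thus vanishes for $|t|<R(x_0)$, and \eqref{premise} follows from uniqueness of solutions. For $f$ merely $C^\infty$ the premise can fail, and it cannot be dispensed with (Example~\ref{ex-smooth}). We therefore mention it explicitly where it is used.

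\section{The technique:\\ polyflows with one eigenvalue}

In the language of \cite{JT}, the solution of \eqref{ode} is an $N$-polyflow if it satisfies a linear differential equation of order $N$ with constant matrix coefficients. An arbitrary system is approximated by imposing such an equation and keeping the true initial derivatives.

\begin{defi}[Polyflow approximation]\label{def-pf}
Let $N\geq1$ and let $\Lambda_0,\dots,\Lambda_{N-1}\in\re^{n\times n}$ be independent of $x_0$. The associated \emph{$N$-polyflow approximation} $\pi_N(x_0,\cdot):\re\to\re^n$ is the solution of:
\begin{align}
\pi_N^{(N)}&=\sum_{i=0}^{N-1}\Lambda_i\,\pi_N^{(i)},\label{lin}\\
\pi_N^{(i)}(x_0,0)&=\lie{i}1_{\re^n}(x_0),\quad 0\leq i<N.\label{init}
\end{align}
\end{defi}

In the variables $y_i=\pi_N^{(i)}$, this is the block companion system (8)--(9) of \cite{JT}. The choice of the matrices is left free there, and the main theorem asserts that a good choice exists. We fix any $a>0$, for instance $a=1$, and take:
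\begin{equation}\label{coef}
\Lambda_i=-\binom{N}{i}a^{N-i}I,\quad 0\leq i<N.
\end{equation}
Then \eqref{lin} reads $(\frac{d}{dt}+a)^N\pi_N=0$, and all its eigenvalues equal $-a$. The following example shows the mechanism of the proof.

\begin{example}
Let $\dot x=-x^2$ and $x_0=a=1$, so that $\psi=1/(1+t)$. Solving \eqref{lin}--\eqref{init} gives $\pi_1=\pi_2=e^{-t}$ and:
\[
\pi_3=e^{-t}\Big(1+\frac{t^2}{2}\Big),\qquad
\pi_4=e^{-t}\Big(1+\frac{t^2}{2}-\frac{t^3}{3}\Big).
\]
The polynomial factors are the successive truncations of:
\[
\frac{e^t}{1+t}=1+\frac{t^2}{2}-\frac{t^3}{3}+\frac{3t^4}{8}-\cdots.
\]
\end{example}

\section{Theoretical results}

\subsection{Main result}\label{sec-main}

The following is \cite[Theorem~3]{JT}, with an explicit sequence of approximations.

\begin{thm}\label{thm-main}
Let $f$ be $C^\infty$, let $a>0$, and let $\pi_N$ be the $N$-polyflow approximation with coefficients \eqref{coef}. For every $x_0\in\re^n$ and every $N\geq1$:
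\begin{equation}\label{stab}
\lim_{t\to\infty}\pi_N(x_0,t)=0.
\end{equation}
For every $x_0\in\re^n$ and every $t$ with $|t|<R(x_0)$:
\begin{equation}\label{conv}
\lim_{N\to\infty}\pi_N(x_0,t)=\tau_\infty(x_0,t).
\end{equation}
Under the premise \eqref{premise} of \cite{JT}, and in particular for real analytic $f$, this limit is $\psi(x_0,t)$.
\end{thm}

\begin{proof}
Fix $x_0$, omit it from the notation, and put $p_N(t)=e^{at}\pi_N(t)$. By the Leibniz rule, \eqref{lin} and \eqref{coef}:
\[
p_N^{(N)}(t)=e^{at}\sum_{i=0}^{N}\binom{N}{i}a^{N-i}\pi_N^{(i)}(t)=0.
\]
Hence $p_N$ is a polynomial of degree less than $N$, and $\pi_N(t)=e^{-at}p_N(t)$ satisfies \eqref{stab}.

For \eqref{conv} we may assume $R>0$. By \eqref{init}, the functions $\pi_N$ and $\tau_\infty$ have the same derivatives of order less than $N$ at $0$, and therefore so do $p_N$ and $e^{at}\tau_\infty$. Thus $p_N$ is the sum of the first $N$ terms of the Taylor series of $e^{at}\tau_\infty$. This series is the Cauchy product of the series of $e^{at}$ and of $\tau_\infty$, both absolutely convergent for $|t|<R$. So $p_N(t)\to e^{at}\tau_\infty(t)$ for $|t|<R$, and dividing by $e^{at}$ gives \eqref{conv}.
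\end{proof}

\subsection{Discussion}\label{sec-disc}

\emph{The decay rate.} The estimates in \cite{JT} require the $\Lambda_i$ to be bounded independently of $N$. Since $\Lambda_{N-1}=-NaI$, this forces $a=O(1/N)$, and the stability margin disappears along the hierarchy. In Theorem~\ref{thm-main} the eigenvalue $-a$ is any negative number and does not move with $N$.

\smallskip
\emph{The role of the premise.} Without \eqref{premise}, convergence to $\psi$ can fail for every choice of the coefficients in Definition~\ref{def-pf}.

\begin{example}\label{ex-smooth}
Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. Consider the scalar system:
\[
\dot x=-x-b(x),\qquad b(x)=\theta(x)\,\theta\big(\sin(1/x)\big),
\]
with $b(0)=0$. As $x\to0$, each derivative of the second factor of $b$ grows at most like a power of $1/|x|$, while each derivative of the first decays faster than any power of $|x|$. So $b$ is $C^\infty$. Since $xf(x)\leq -x^2$, the origin is globally asymptotically stable.

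Let $x_k=1/(2k\pi)$ with $k\geq1$. At $\pm x_k$ the function $b$ vanishes with all its derivatives, so $\lie{i}1_{\re}(\pm x_k)=\pm(-1)^ix_k$. Hence $R(\pm x_k)=\infty$ and, by linearity, whatever the $\Lambda_i$:
\[
\pi_N(x_k,t)+\pi_N(-x_k,t)=0.
\]
On the other hand, $\psi(-x_k,t)=-x_ke^{-t}$, whereas $\psi(x_k,t)<x_ke^{-t}$ for $t>0$. The inequality holds because $\frac{d}{dt}(e^t\psi)=-e^tb(\psi)\leq0$ and $b$ is positive immediately to the left of $x_k$. Thus there is no $t>0$ at which $\pi_N$ converges to $\psi$ from both $x_k$ and $-x_k$.
\end{example}

The proof in \cite{JT} uses the initial conditions \eqref{init}, as we do. If arbitrary initial derivatives are allowed instead, the premise becomes unnecessary. By the Weierstrass theorem, applied on an exhaustion by compact intervals, there are polynomials $p_N$ with $p_N(0)=x_0$ that converge to $e^{at}\psi(x_0,t)$ on the whole interval of existence of the solution. After starting with the constant $x_0$ and repeating terms, we have $\deg p_N<N$. Then $e^{-at}p_N$ solves \eqref{lin} with the coefficients \eqref{coef}, decays to zero, and converges to $\psi$. This version, however, requires knowledge of the trajectory.

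\smallskip
\emph{Large times.} Conjecture~1 of \cite{JT} asks for coefficients, computed from $f$, such that $\pi_N(x_0,t)\to\psi(x_0,t)$ for all $t\geq0$ and all $x_0$ near an asymptotically stable equilibrium at the origin. Since $x_k\to0$, Example~\ref{ex-smooth} rules this out for general $C^\infty$ vector fields with the initial conditions \eqref{init}. For analytic vector fields, it suffices once more to recognize $\pi_N$ as a partial sum, now with equally spaced eigenvalues.

We use Cauchy's existence theorem \cite[Ch.~1, Sec.~8]{CL}, with $|\cdot|$ the $1$-norm: if $f$ is holomorphic and $|f|\leq M$ on the ball $\{z\in\mathbb{C}^n:|z-x|<r\}$, then the solution starting from $x$ is holomorphic on the disc $|t|<r/M$. If $f$ is real analytic and $B\subset\re^n$ is compact, then by compactness there are $r,M>0$ such that $f$ has such an extension around every $x\in B$.

\begin{prop}\label{prop-global}
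Let $f$ be real analytic, let $B$, $r$, $M$ be as above, and let $h\geq 2M/r$. Choose the $\Lambda_i$ so that \eqref{lin} reads:
\[
\prod_{j=1}^N\Big(\frac{d}{dt}+jh\Big)\pi_N=0.
\]
Then \eqref{stab} holds. Moreover, if the forward trajectory of $x_0$ stays in $B$, then $\pi_N(x_0,t)\to\psi(x_0,t)$ for every $t\geq0$.
\end{prop}

\begin{proof}
The eigenvalues $-h,\dots,-Nh$ are negative, which gives \eqref{stab}. By Cauchy's theorem, $\psi(x_0,\cdot)$ extends holomorphically to the disc of radius $2/h$ around each $s\geq0$. These extensions agree on overlaps by the identity theorem, so they define a holomorphic function on the union $\Omega$ of the discs.

For complex $|u|<1$, the number $1-u$ has positive real part and modulus less than $2$. With the principal logarithm, $T(u)=-h^{-1}\log(1-u)$ therefore satisfies:
\[
\operatorname{Re}T(u)>-\frac{\ln 2}{h},\qquad
|\operatorname{Im}T(u)|<\frac{\pi}{2h}.
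\]
Since $(\ln2)^2+(\pi/2)^2<4$, we have $T(u)\in\Omega$. Hence $\psi(x_0,T(u))/(1-u)$ is holomorphic on the unit disc, and it equals there a power series $\sum_j g_ju^j$ with $g_j\in\re^n$. Setting $u=1-e^{-ht}$, we obtain for all real $t>-(\ln2)/h$:
\[
\psi(x_0,t)=\sum_{j=0}^\infty g_j\,e^{-ht}\big(1-e^{-ht}\big)^j.
\]
The sum of the first $N$ terms is a combination of $e^{-ht},\dots,e^{-Nht}$, so it solves \eqref{lin}. It differs from $\psi$ by $O(t^N)$ as $t\to0$, so it satisfies \eqref{init}. It is therefore $\pi_N(x_0,t)$, and convergence follows.
\end{proof}

If the origin is a stable equilibrium, all trajectories starting close enough to it remain in the closed unit ball. Taking this ball as $B$ proves the conjecture for real analytic $f$, with coefficients that depend on $f$ only through $M/r$.

\section{Conclusion}

A polyflow approximation with a single eigenvalue is a Taylor polynomial multiplied by an exponential, and the theorem of Jungers and Tabuada follows at once from this description. With equally spaced eigenvalues, a similar description gives convergence at all positive times along bounded trajectories of real analytic systems. In both cases the eigenvalues are prescribed. Our arguments do not address the coefficients obtained by projection in the numerical experiments of \cite{JT}, which are also outside the scope of the original theorem.

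\end{document}
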